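\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{On the uncomputability of sharp convergence rates of\\
global block Kaczmarz algorithms for matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

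\begin{document}
\maketitle

\begin{abstract}
The global randomized block Kaczmarz algorithm and its pseudoinverse-free variant
solve $AXB=C$ by working on one row block of $A$ and one column block of $B$ at a
time. We ask for their sharp convergence bounds. For a linear system $Ax=b$, the
worst-case error of the block Kaczmarz method along any sequence of blocks is given
by a small semidefinite program. We prove that for $AXB=C$ it cannot be computed,
even roughly. We fix six row blocks, six column blocks, and a class of matrices with
condition number at most $\sqrt6$. No algorithm can distinguish the index sequences
that remove at least $99\%$ of the error for every equation in the class from those
that remove at most $1\%$ for some equation. Consequently, no proof technique yields
all valid convergence bounds. For uniform independent sampling, the expected number
of iterations after which a tolerance is guaranteed on the whole class is an
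uncomputable real number. The sharp mean-square bound and the largest safe stepsize
also become uncomputable under arbitrarily weak correlation between the row and
column indices. The proof makes the iteration check a nonlocal game, in which the
error matrix is the shared entangled state, and applies the theorem
$\mathrm{MIP}^*=\mathrm{RE}$.
\end{abstract}

\noindent\textbf{Key words.} Matrix equations, Block Kaczmarz, Worst-case convergence
rate, Products of projections, Nonlocal games, Undecidability

\smallskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F10, 65F45, 03D35, 81P40

\section{Introduction}
Consider the consistent matrix equation
\begin{equation}\label{eq:AXB}
AXB=C,
\end{equation}
with data $A\in\R^{m\times p}$, $B\in\R^{q\times n}$ and $C\in\R^{m\times n}$. Niu and
Zheng \cite{NZ} carried the randomized Kaczmarz method \cite{SV,GR} over to
\eqref{eq:AXB}. Their global randomized block Kaczmarz (GRBK) algorithm draws a row
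block of $A$ and, independently, a column block of $B$, and projects onto the solutions
of the corresponding subequation. Their averaged version (GRABK) avoids pseudoinverses.
The convergence bounds have the same form as for linear systems, with one factor from
$A$ and one from $B$. Niu and Zheng point out that their estimate for GRABK is usually
not sharp, and that larger stepsizes may still converge. Other randomized and
deterministic methods for \eqref{eq:AXB} are analyzed in \cite{DRS,WLQH}. One would
like to know the sharp bounds: given the conditioning of $A$ and $B$ and a rule for
selecting blocks, how fast does the error decrease in the worst case?

For linear systems this question has a long history. Bounds for cyclic projections were
given in \cite{SSW,KW,DH}, and their tightness is still being studied \cite{Fe,YD}. More
generally, the exact dimension-free worst case of many iterative methods can be found by
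semidefinite programming \cite{DT,BHG}. Since \eqref{eq:AXB} is a linear system with a
Kronecker product matrix, one may expect a similar theory for it.

In this paper, we prove that no such theory exists. A step of GRBK or GRABK changes the
error $E$ into $E-\eta P_iEQ_j$, where $P_i$ depends only on $A$ and $Q_j$ only on $B$.
Expressions $\langle E,P_iEQ_j\rangle_F$ are also the outcome probabilities of two
separate quantum measurements on an entangled state. Ji, Natarajan, Vidick, Wright and
Yuen \cite{JNVWY} proved that linear functions of such probabilities cannot be
maximized by any algorithm; see \cite{FNT} for the related question of computing
operator norms. Their theorem is our source of undecidability. It does not apply
directly, because a game has many measurements, each with its own normalization. We have
only six matrices on each side, one lower bound on their sum, and control over nothing
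but the order of the steps. Our main task is to encode an arbitrary game in this order.
Undecidability is also known for products of given matrices in an adversarial order
\cite{BT}. Here the order is given and the matrices are adversarial.

\subsection{Notation}
We write $[s]=\{1,\dots,s\}$ and use $I$ for the identity. The symbols $\|\cdot\|_2$,
$\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$ stand for the operator norm, the Frobenius
norm and the Frobenius inner product. The extreme singular values of $A$ are
$\sigma_{\min}(A)$ and $\sigma_{\max}(A)$, and its pseudoinverse is $A^\dag$. All spaces are
finite dimensional, and all projections are orthogonal. A \emph{positive contraction}
is a symmetric operator $H$ with $0\preceq H\preceq I$; it satisfies
$\|Hx\|^2\le\langle x,Hx\rangle$. If $u$ is a word in three letters, then $u(R_1,R_2,R_3)$
is the product obtained by substituting three operators for the letters. A Turing
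machine \emph{halts} if it halts on the empty input. A real number is \emph{computable}
if an algorithm approximates it to any requested accuracy.

\subsection{Kronecker product and nonlocal games}
We let Kronecker products act on matrices by $(M\otimes N)E=MEN^T$. When a matrix $E$
with $\|E\|_F=1$ has been fixed, we abbreviate $\langle E,\cH E\rangle_F$ to
$\langle\cH\rangle$.

A \emph{game} consists of disjoint finite sets $\mathcal X,\mathcal Y$ of questions, a
probability distribution on $\mathcal X\times\mathcal Y$, a set $[\kappa]$ of answers with
$\kappa\ge2$, and a list of losing tuples $(x,y,a,b)$. We list only tuples for which
$(x,y)$ has positive probability. A \emph{strategy} consists of a matrix $E$ with
$\|E\|_F=1$ and positive semidefinite matrices $M^x_a$, $N^y_b$ with
$\sum_aM^x_a=I$ and $\sum_bN^y_b=I$. It answers $(x,y)$ by $(a,b)$ with probability
$\langle M^x_a\otimes N^y_b\rangle$.

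\begin{theorem}[{$\mathrm{MIP}^*=\mathrm{RE}$ \cite[Section 12]{JNVWY}}]\label{th:mip}
From a Turing machine one can compute a game with the following properties.
\begin{enumerate}
\item[(i)] If the machine halts, there are $d\ge1$ and projections
$F^x_a\in\R^{d\times d}$, $x\in\mathcal X\cup\mathcal Y$, such that $\sum_aF^x_a=I$ for all
$x$ and $F^x_aF^y_b=0$ for all losing tuples.
\item[(ii)] Otherwise, no strategy wins with probability greater than $1/2$.
\end{enumerate}
\end{theorem}

In \cite{JNVWY}, part (i) appears as a projective and consistent strategy that always
wins. For its state matrix $E$, consistency says that $FE=EF^T$ for every measurement
operator $F$. Thus $\ran E$ is invariant, and $F^x_aF^y_bE=0$ for losing tuples.
Restricting to $\ran E$ and regarding this complex space as a real one gives the form
above.

\subsection{Contributions}
Let $\rho(w)\in[0,1]$ be the worst-case factor by which GRBK, or GRABK with a fixed
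stepsize, reduces the error along an index sequence $w$. The worst case is taken over
a fixed class of well-conditioned equations with six blocks on each side. Our main
result (Theorem~\ref{th:main}) constructs, from a Turing machine and $\varepsilon>0$, a
sequence $w$ such that
\[
\rho(w)\ge1-\varepsilon\ \text{ if the machine halts},\qquad
\rho(w)\le\varepsilon\ \text{ otherwise}.
\]
This is the largest possible gap: no algorithm estimates $\rho(w)$ with a better
guarantee than the constant guess $1/2$. For linear systems, the same quantity is given
by a semidefinite program (Theorem~\ref{th:sdp}). We then obtain uncomputability for
independent random indices (Theorem~\ref{th:indep}). Finally, we obtain it for the sharp
mean-square bound and the largest stepsize under a fixed, nearly uniform joint
distribution of the indices (Theorem~\ref{th:corr}).

\subsection{Outline}
Section~\ref{sec:worst} defines the worst-case error and computes it for linear systems.
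Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:random} treats random
indices and stepsizes, and Section~\ref{sec:con} concludes.

\section{The worst-case error of the global block Kaczmarz algorithms}\label{sec:worst}
Split $A$ into row blocks $A_i$ and $B$ into column blocks $B_j$, and let $C_{ij}$ be the
corresponding blocks of $C$. Put $\sigma_A=\max_i\sigma_{\max}(A_i)$ and
$\sigma_B=\max_j\sigma_{\max}(B_j)$. We call $A$ \emph{admissible} if it has full column
rank, its rows have unit length, its blocks have equal size, and
\[
\sigma_{\min}(A)\ge\sigma_A .
\]
The consistent equation \eqref{eq:AXB} is admissible if $A$ and $B^T$ are. Its solution
$X_*$ is then unique. Unless stated otherwise, there are six blocks on each side, so
that both condition numbers are at most $\sqrt6$. The dimensions are not restricted.

Algorithm~\ref{alg} states the two methods of \cite{NZ} along a given index sequence.
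For admissible equations, the second update is their GRABK update with constant
stepsize parameter $\eta$. We fix one of the methods and a rational $\eta\in(0,2)$, with
$\eta=1$ for GRBK, and we put $\nu=\eta(2-\eta)\in(0,1]$.

\begin{algorithm}[htbp]
\caption{GRBK and GRABK along an index sequence}\label{alg}
\textbf{Input:} $A$, $B$, $C$, $X_0$, and $w=((i_1,j_1),\dots,(i_K,j_K))$.\\
\textbf{Output:} $X_K$.
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Set $(i,j)=(i_k,j_k)$ and $R=C_{ij}-A_iX_{k-1}B_j$;
\State Set $X_k=X_{k-1}+A_i^\dag RB_j^\dag$ (GRBK) or
$X_k=X_{k-1}+\eta\,\sigma_A^{-2}\sigma_B^{-2}A_i^TRB_j^T$ (GRABK);
\EndFor
\end{algorithmic}
\end{algorithm}

Let $P_i=A_i^\dag A_i$ and $Q_j=B_jB_j^\dag$ for GRBK, and let
$P_i=A_i^TA_i/\sigma_A^2$ and $Q_j=B_jB_j^T/\sigma_B^2$ for GRABK. The error
$E_k=X_k-X_*$ satisfies
\[
E_k=\cT_{i_kj_k}E_{k-1},\qquad \cT_{ij}=I-\eta\,P_i\otimes Q_j .
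\]
Since $A_i^\dag A_i\succeq A_i^TA_i/\sigma_A^2$, admissibility gives, for both methods,
\begin{equation}\label{eq:class}
0\preceq P_i\preceq I,\qquad 0\preceq Q_j\preceq I,\qquad
\sum_iP_i\succeq I,\qquad \sum_jQ_j\succeq I .
\end{equation}
Each $\cT_{ij}$ is a symmetric contraction, so reversing an index sequence transposes its
error operator. The \emph{worst-case error} of $w$ is
\[
\rho(w)=\sup\frac{\|X_K-X_*\|_F}{\|X_0-X_*\|_F},
\]
where the supremum is over all admissible equations and all $X_0\ne X_*$.

\begin{remark}\label{re:realize}
Every family of projections $P_1,\dots,P_s$ with $\sum_iP_i\succeq I$ occurs on an
invariant subspace for some admissible matrix. Indeed, with indices modulo $s$, the
projections $\diag(P_i,P_{i+1},\dots,P_{i+s-1})$ have equal rank. Let the rows of $A_i$ be
an orthonormal basis of the range of the $i$th one. Then $\sigma_A=1$, and $A^TA$ consists
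of $s$ copies of $\sum_iP_i$. Both methods use the given projections on the first summand.
\end{remark}

We first consider a linear system $Ax=b$ with $A$ admissible. The block Kaczmarz method
has errors $z_k=(I-P_{i_k})z_{k-1}$, where $P_i=A_i^\dag A_i$. The following result uses
the Gram matrix technique of \cite{DT,BHG,Fe}, and is included for comparison. Let
$e_0,\dots,e_K$ be the standard basis of $\R^{K+1}$.

\begin{theorem}\label{th:sdp}
For linear systems, the worst-case value of $\|z_K\|^2/\|z_0\|^2$ is the maximum of
$e_K^TGe_K$ over symmetric matrices $G,G_1,\dots,G_6$ of order $K+1$ such that
\begin{gather*}
e_0^TGe_0=1,\qquad 0\preceq G_i\preceq G,\qquad \textstyle\sum_iG_i\succeq G,\\
G_{i_k}e_k=0,\qquad (G-G_{i_k})(e_{k-1}-e_k)=0\qquad(k\in[K]).
\end{gather*}
\end{theorem}
\begin{proof}
Given a run with $\|z_0\|=1$, put $Z=(z_0,\dots,z_K)$. Then $G=Z^TZ$ and $G_i=Z^TP_iZ$ are
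feasible. Conversely, factor a feasible $G$ as $Z^TZ$, where $Z=(z_0,\dots,z_K)$ has full
row rank. Then $G_i=Z^TM_iZ$ for positive contractions $M_i$ with $\sum_iM_i\succeq I$.
Moreover, $M_{i_k}$ annihilates $z_k$ and fixes $z_{k-1}-z_k$. The projection $P_i$ onto
$\ran M_i$ satisfies $P_i\succeq M_i$ and inherits these two properties. Hence
$z_k=(I-P_{i_k})z_{k-1}$, and Remark~\ref{re:realize} completes the proof.
\end{proof}

\begin{remark}\label{re:tarski}
For fixed dimensions and rational $\theta$, one can decide whether some admissible
equation and some $X_0$ give an error ratio above $\theta$ along $w$. This is a
first-order statement about real numbers, so Tarski's theorem \cite{Ta} applies. By
trying all dimensions, an algorithm can list the set $\{w:\rho(w)>\theta\}$.
\end{remark}

\section{The algorithms with a prescribed index sequence}\label{sec:main}
In this section, we encode a game in an index sequence. We first reduce the game to a
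system that needs only three answers on the left and two on the right. Next, we show
that certain groups of steps act on one side of the error only, and that three blocks
suffice to move the error in any prescribed way on that side. Such moves will ask the
questions, and the other three blocks will hold the answers.

\subsection{A system of triples}
Reductions of the following kind are standard for constraint system games \cite{Ji}. We
need a version for positive contractions without any normalization.

\begin{lemma}\label{le:triples}
From a Turing machine one can compute a rational $\zeta\in(0,1)$, a finite set $\cV$ of
variables, and a set $\cC\subseteq\cV^3$ of triples in which every variable occurs, with
the following properties.
\begin{enumerate}
\item[(i)] If the machine halts, there are $d\ge1$ and projections $F_v\in\R^{d\times d}$
with $F_{v_1}+F_{v_2}+F_{v_3}=I$ for all $(v_1,v_2,v_3)\in\cC$.
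\item[(ii)] Suppose that $\|E\|_F=1$ and that positive contractions $M_v,N_v$ satisfy
\begin{equation}\label{eq:approx}
\|M_vE-EN_v\|_F\le\zeta,\quad
\|E(N_{v_1}+N_{v_2}+N_{v_3}-I)\|_F\le\zeta,\quad
\langle M_{v_l}\otimes N_{v_{l'}}\rangle\le\zeta
\end{equation}
for all $v\in\cV$, $(v_1,v_2,v_3)\in\cC$ and $l\ne l'$. Then the machine halts.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the game of Theorem~\ref{th:mip} and put $\zeta=(400\kappa^3)^{-2}$. Introduce a
variable $z$ and, for each question $x\in\mathcal X\cup\mathcal Y$ and $a\in[\kappa]$,
variables $f_{xa},s_{xa},r_{xa}$. With $s_{x0}=z$, include the triples
\[
(s_{x,a-1},f_{xa},r_{xa}),\qquad (s_{xa},z,r_{xa}),\qquad (s_{x\kappa},z,z).
\]
For each losing tuple, include $(f_{xa},f_{yb},g_{xyab})$ with a new variable $g_{xyab}$.
For (i), assign to $z$, $f_{xa}$, $s_{xa}$, $r_{xa}$ and $g_{xyab}$ the projections $0$,
$F^x_a$, $\sum_{a'\le a}F^x_{a'}$, $\sum_{a'>a}F^x_{a'}$ and $I-F^x_a-F^y_b$.

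For (ii), the triple $(s_{x\kappa},z,z)$ gives
$\|EN_z\|_F^2\le\langle M_z\otimes N_z\rangle+\zeta\le2\zeta$. Fix $x$ and consider the
residuals $E(N_{v_1}+N_{v_2}+N_{v_3}-I)$ of its triples. Adding those of the first and
third kinds and subtracting those of the second kind leaves
$E(\sum_aN_{f_{xa}}-I+(3-\kappa)N_z)$. Hence
\[
\Big\|E\Big(\sum_aN_{f_{xa}}-I\Big)\Big\|_F
\le(2\kappa+1)\zeta+\kappa\sqrt{2\zeta}\le5\kappa\sqrt\zeta .
\]
Put $S_x=\sum_aM_{f_{xa}}$, $S'_y=\sum_bN_{f_{yb}}$ and $\xi=6\kappa\sqrt\zeta\le1$. It follows
that $\|S_xE-E\|_F\le\xi$ and $\|ES'_y-E\|_F\le\xi$.

Let $J_x=2(I+S_x)^{-1}$ and $J'_y=2(I+S'_y)^{-1}$. The matrices $J_xM_{f_{xa}}J_x$ have sum
$4S_x(I+S_x)^{-2}\preceq I$. Add the deficit to one of them, and do the same with the
matrices $J'_yN_{f_{yb}}J'_y$. Together with $E$, this defines a strategy. On a question
pair $(x,y)$ it wins with probability at least $\langle E',\mathcal WE'\rangle_F$, where
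\[
E'=J_xEJ'_y,\qquad \mathcal W=\sum_{(a,b)\text{ not losing}}M_{f_{xa}}\otimes N_{f_{yb}} .
\]
Since $J_x-I=(I+S_x)^{-1}(I-S_x)$, and likewise for $J'_y$, we have $\|E'-E\|_F\le3\xi$. Also
$\|E'\|_F\le4$, $\|\mathcal W\|_2\le\kappa^2$, and
\[
\langle\mathcal W\rangle\ge\langle S_xE,ES'_y\rangle_F-\kappa^2\zeta\ge1-3\xi-\kappa^2\zeta .
\]
The winning probability is therefore at least
$1-3\xi-\kappa^2\zeta-15\kappa^2\xi\ge1-100\kappa^3\sqrt\zeta=3/4$. By
Theorem~\ref{th:mip}, the machine halts.
\end{proof}

Note that three projections with sum $I$ are mutually orthogonal.

\subsection{Row and column sweeps}
We start with a standard estimate for products of relaxed steps.

\begin{lemma}\label{le:product}
Let $\cH_1,\dots,\cH_t$ be positive contractions, $\omega\in(0,2)$, and
$\cK=(I-\omega\cH_t)\cdots(I-\omega\cH_1)$. Then
\[
\cH_l\preceq\tfrac{4t}{\omega(2-\omega)}\,(I-\cK^T\cK)\qquad(l\in[t]).
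\]
\end{lemma}
\begin{proof}
Let $Y_l=(I-\omega\cH_l)Y_{l-1}$ and $d_l=\|\cH_l^{1/2}Y_{l-1}\|_F$. Then
\[
\|Y_{l-1}\|_F^2-\|Y_l\|_F^2\ge\omega(2-\omega)d_l^2,\qquad \|Y_l-Y_{l-1}\|_F\le2d_l .
\]
Hence $\|\cH_l^{1/2}Y_0\|_F\le d_l+\|Y_0-Y_{l-1}\|_F\le2\sum_hd_h$. Squaring, applying the
Cauchy--Schwarz inequality and telescoping gives the claim.
\end{proof}

Define the \emph{row sweep} $\cK_i=\cT_{i6}\cdots\cT_{i1}$ and the \emph{column sweep}
$\cK'_j=\cT_{6j}\cdots\cT_{1j}$. The next lemma shows that, as long as the error hardly
decreases, sweeps behave like one-sided operations. It is essential that the constant
does not depend on the number of sweeps.

\begin{lemma}\label{le:sweep}
Assume \eqref{eq:class}.
\begin{enumerate}
\item[(i)] Let $\cD$ be a product of row and column sweeps. Let $D\otimes D'$ be obtained
from it by replacing each $\cK_i$ by $(I-P_i)\otimes I$ and each $\cK'_j$ by
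$I\otimes(I-Q_j)$. Then, for every $E$,
\[
\|(D\otimes D')E-\cD E\|_F^2\le156^2\nu^{-1}\big(\|E\|_F^2-\|\cD E\|_F^2\big).
\]
\item[(ii)] If $P_i$ is a projection, then
$\|\cK_i^r-(I-P_i)\otimes I\|_2\le(1-\nu/144)^{r/2}$. The analogous bound holds for
column sweeps.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cH=P_i\otimes I$. By \eqref{eq:class} and Lemma~\ref{le:product},
\begin{equation}\label{eq:loss}
\cH\preceq\sum_jP_i\otimes Q_j\preceq144\,\nu^{-1}(I-\cK_i^T\cK_i).
\end{equation}
The sweep $\cK_i$ commutes with $\cH$ and is the identity on $\ker\cH$. If $\cH$ is a
projection, \eqref{eq:loss} bounds $\cK_i$ on $\ran\cH$, which gives (ii).

For (i), telescoping gives $I-\cK_i=\cH\mathcal N$, where
$\mathcal N=\eta\sum_j(I\otimes Q_j)\cT_{i,j-1}\cdots\cT_{i1}$ commutes with $\cH$ and
$\|\mathcal N\|_2\le12$. For any matrices $Y$ and $Z$,
\[
(I-\cH)Z-\cK_iY=(I-\cH)(Z-Y)+\cH(\mathcal N-I)Y .
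\]
In an eigenbasis of $\cH$, each coordinate on the right is a convex combination. By
convexity of the square and \eqref{eq:loss},
\begin{align*}
\|(I-\cH)Z-\cK_iY\|_F^2
&\le\|Z-Y\|_F^2+\|(\mathcal N-I)\cH^{1/2}Y\|_F^2\\
&\le\|Z-Y\|_F^2+13^2\cdot144\,\nu^{-1}\big(\|Y\|_F^2-\|\cK_iY\|_F^2\big).
\end{align*}
Column sweeps satisfy the analogous inequality. Start from $Y=Z=E$ and add these
inequalities along the product $\cD$.
\end{proof}

\subsection{Products of three projections}
The next two lemmas adapt devices from the construction of divergent products of
projections by Paszkiewicz, Kopeck\'a and M\"uller \cite{Pa,KM,KP}. From there we take the
encoding of a chain of subspaces by widely separated angles, and the slow rotation of a
vector by many projections. We need words that are independent of the operators to be
simulated, and of their dimension. Operators on a subspace are extended by zero on its
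orthogonal complement.

\begin{lemma}\label{le:three}
Given $L$ and a rational $\delta\in(0,1)$, one can compute words $u_1,\dots,u_L$ in three
letters with the following property. For all projections $\Pi_1,\dots,\Pi_L$ on a space
$W$, there are projections $R_1,R_2,R_3$ on a space containing $W$ such that
\[
\|u_l(R_1,R_2,R_3)-\Pi_l\|_2\le\delta\quad(l\in[L]),\qquad
\|(I-R_i)|_W\|_2\le\delta\quad(i\in[3]).
\]
\end{lemma}
\begin{proof}
Let $\theta=\delta/3$ and $U=W\otimes\R^{L+1}$, and identify $W$ with $W\otimes e_0$. The
projection $\Pi'_l$ onto $U_l=\ran\Pi_l\otimes(e_0+\theta e_l)$ is within $\theta$ of $\Pi_l$.
Let $G_l$ and $G'_l$ be the projections onto $\sum_{h\ge l}U_h$ and $\sum_{h\le l}U_h$. For
$f=\sum_{h\ge l}\xi_h\otimes(e_0+\theta e_h)\in\ran G_l$, we have
\[
\operatorname{dist}(f,\ran G'_l)^2\ge\theta^2\sum_{h>l}\|\xi_h\|^2,\qquad
\operatorname{dist}(f,U_l)^2\le L\sum_{h>l}\|\xi_h\|^2 .
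\]
Thus $\|G'_lf\|^2\le(1-\theta^2/L)\|f\|^2$ if $f\perp U_l$. Since $G_lG'_lG_l$ is the
identity on $U_l$, choosing $g$ with $(1-\theta^2/L)^g\le\theta$ gives
\begin{equation}\label{eq:flags}
\|(G_lG'_lG_l)^g-\Pi'_l\|_2\le\theta .
\end{equation}

Fix an integer $\ell\ge3g/\theta$. The chain $I_U=G_0\succeq G_1\succeq\dots\succeq G_L$ is
decreasing. Put
\[
H=\sum_{l=1}^L\ell^{-2l}(G_{l-1}-G_l).
\]
The eigenvalues of $H$ are at least $\ell^{-2l}$ on $\ker G_l$ and at most $\ell^{-2l-2}$ on
$\ran G_l$. Hence $(I-H)^{\ell^{2l+1}}$ is within $1/\ell$ of $G_l$. On $U\oplus U$, let $R_1$
project onto the first summand, which we identify with $U$. Let $R_2$ project onto
$\{((I-H)^{1/2}\xi,H^{1/2}\xi):\xi\in U\}$. Then
\[
R_1R_2R_1=(I-H)\oplus0,\qquad \|(I-R_2)|_U\|_2=\|H\|_2^{1/2}\le1/\ell .
\]
Define $R_3$ in the same way from the chain $I_U\succeq G'_L\succeq\dots\succeq G'_1$. Replace
each of the $3g$ factors in \eqref{eq:flags} by the corresponding power of $R_1R_2R_1$ or
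$R_1R_3R_1$. This adds an error of at most $3g/\ell\le\theta$. The resulting word $u_l$
depends only on $l$, $L$ and $\delta$.
\end{proof}

\begin{lemma}\label{le:move}
Given $L$ and a rational $\delta\in(0,1)$, one can compute words $d_1,\dots,d_L$ in three
letters with the following property. For all $d\ge1$ and all isometries
$V_0,\dots,V_L:\R^d\to W$ with $V_0^TV_l=0$ for $l\in[L]$, there are projections
$R_1,R_2,R_3$ on a space containing $W$ such that
\[
\|d_l(R_1,R_2,R_3)-V_lV_0^T\|_2\le\delta\quad(l\in[L]),\qquad
\|(I-R_i)|_W\|_2\le\delta\quad(i\in[3]).
\]
\end{lemma}
\begin{proof}
Fix an integer $g\ge4/\delta$ and put $\varphi=\pi/(2g)$. For each $l$, the maps
$Z_h=\cos(h\varphi)V_0+\sin(h\varphi)V_l$, $0\le h\le g$, are isometries with
$Z_{h+1}^TZ_h=\cos(\varphi)I$. Therefore
\[
(Z_gZ_g^T)\cdots(Z_0Z_0^T)=\cos^g(\varphi)\,V_lV_0^T,\qquad
\cos^g(\varphi)\ge1-\tfrac{\pi^2}{8g}\ge1-\tfrac\delta2 .
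\]
Apply Lemma~\ref{le:three} to these $L(g+1)$ projections with accuracy $\delta/(2g+2)$, and
concatenate the words.
\end{proof}

\subsection{The worst-case error is uncomputable}
Let $\cV$, $\cC$ and $\zeta$ be as in Lemma~\ref{le:triples}. For $l\in[3]$, we call the three
index pairs
\[
(l,1)\quad\text{and}\quad(i,2),\ \ i\in[3]\setminus\{l\},
\]
\emph{permitted at $l$}, and the other $33$ pairs \emph{forbidden at $l$}. The row index
names the one true variable of a triple. The column index declares its $l$th variable
true ($j=1$) or false ($j=2$). The permitted pairs are those in which the two agree.

Suppose that a word $d_u$ in three letters is given for each $u\in\cC\cup\cV$, together
with integers $r,h\ge1$. For $c=(v_1,v_2,v_3)\in\cC$ and $l\in[3]$, put
\[
\cD_{c,l}=d_{v_l}\big((\cK'_4)^r,(\cK'_5)^r,(\cK'_6)^r\big)\;
d_c\big(\cK_4^r,\cK_5^r,\cK_6^r\big).
\]
A \emph{test} is an operator $\cD_{c,l}^T\cT_{ij}^2\cD_{c,l}$ with $(i,j)$ forbidden at $l$. It
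is a positive contraction. Let $\cS$ be the product of all $t=99|\cC|$ tests in a fixed
order. Written out as a product of steps $\cT_{ij}$, the operator
\begin{equation}\label{eq:word}
(\cS^T\cS)^h
\end{equation}
defines an index sequence $w$. The proof below specifies $h$, the words and $r$, in this
order.

\begin{theorem}\label{th:main}
Fix GRBK, or GRABK with a rational $\eta\in(0,2)$. From a Turing machine and a rational
$\varepsilon\in(0,1/2)$, one can compute a finite sequence $w$ of pairs in $[6]\times[6]$ with
the following properties.
\begin{enumerate}
\item[(i)] If the machine does not halt, then $\rho(w)\le\varepsilon$.
\item[(ii)] If the machine halts, then $\rho(w)\ge1-\varepsilon$. This is witnessed by an
equation in which $B=A^T$, each block of $A$ has orthonormal rows, and the singular values
of $A$ lie in $[1,2]$.
\end{enumerate}
In particular, no algorithm computes $\rho(w)$ for all $w$ to within a fixed absolute error
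smaller than $1/2$.
\end{theorem}
\begin{proof}
Put
\[
\delta=(\zeta/35)^4,\qquad \beta=\delta/313,\qquad \gamma_0=\nu\beta^2/(4t).
\]
Choose $h$ with $(1-\gamma_0)^h\le\varepsilon$, and put $\delta'=\varepsilon/(20th)$. Take the words
$d_u$ from Lemma~\ref{le:move} with accuracy $\delta'$. If $\ell$ is their greatest length,
choose $r$ with $2\ell(1-\nu/144)^{r/2}\le\delta'$. Let $w$ be given by \eqref{eq:word}.

\smallskip
\emph{Proof of (i).} Suppose that, for some admissible equation, a matrix $E$ satisfies
$\|E\|_F=1$ and $\|\cS E\|_F^2\ge1-\gamma_0$. We show that the machine halts. For a machine
that does not halt, this gives $\|\cS^T\cS\|_2\le1-\gamma_0$, and hence (i).

Fix $c=(v_1,v_2,v_3)$, a position $l$, and a pair $(i,j)$ forbidden at $l$. Write
$\cD=\cD_{c,l}$. Lemma~\ref{le:product} with $\omega=1$, applied to the tests, gives
$\langle I-\cD^T\cT_{ij}^2\cD\rangle\le4t\gamma_0=\nu\beta^2$. Since
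$I-\cT_{ij}^2\succeq\nu P_i\otimes Q_j$, we obtain
\[
1-\|\cD E\|_F^2\le\nu\beta^2,\qquad
\langle\cD E,(P_i\otimes Q_j)\cD E\rangle_F\le\beta^2 .
\]
By Lemma~\ref{le:sweep}(i), $\cD E$ is within $156\beta$ of $\Phi=(D_c\otimes D'_{v_l})E$.
Here the contraction $D_c$ depends only on the triple $c$, and the contraction $D'_{v_l}$
depends only on the variable $v_l$. As $\Phi$ and $\cD E$ have norm at most $1$ and
$\beta^2+312\beta\le\delta$,
\begin{equation}\label{eq:Phi}
1-\|\Phi\|_F^2\le\delta,\qquad \langle\Phi,P_i\Phi Q_j\rangle_F\le\delta .
\end{equation}
For $i,j\in[6]$, define the positive contractions
\[
M^c_i=D_c^TP_iD_c,\quad M^c_0=I-D_c^TD_c,\qquad
N^v_j=(D'_v)^TQ_jD'_v,\quad N^v_0=I-(D'_v)^TD'_v .
\]
By \eqref{eq:class}, $\sum_{i=0}^6M^c_i\succeq I$ and $\sum_{j=0}^6N^v_j\succeq I$. By
\eqref{eq:Phi},
\begin{equation}\label{eq:small}
\langle M^c_i\otimes N^{v_l}_j\rangle\le\delta
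\quad\text{for all $(i,j)\in\{0,\dots,6\}^2$ that are not permitted at $l$}.
\end{equation}
Indeed, if $i=0$ or $j=0$, the left side is at most $1-\|\Phi\|_F^2$.

Keep $c$ fixed, and abbreviate $M_i=M^c_i$ and $N_l=N^{v_l}_1$. Since
$I-N_l\preceq\sum_{j\ne1}N^{v_l}_j$, inequality \eqref{eq:small} implies, for $l\in[3]$,
\begin{equation}\label{eq:threebounds}
\begin{gathered}
\langle M_l\otimes(I-N_l)\rangle\le6\delta,\qquad
\langle M_i\otimes N_l\rangle\le\delta\quad(i\ne l),\\
\langle M_i\otimes I\rangle\le7\delta\quad(i\in\{0,4,5,6\}).
\end{gathered}
\end{equation}
Let $Z=N_1+N_2+N_3-I$, so that $\|Z\|_2\le2$. By \eqref{eq:threebounds}, $\|M_iEZ\|_F$ is at
most $(\sqrt6+2)\sqrt\delta$ for $i\in[3]$, and at most $2\sqrt{7\delta}$ for the other four
indices. Since $\sum_iM_i\succeq I$,
\begin{equation}\label{eq:sumone}
\|EZ\|_F\le\Big\|\sum_{i=0}^6M_iEZ\Big\|_F\le35\sqrt\delta .
\end{equation}
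Using $M_l^2\preceq M_l$ and $N_l^2\preceq N_l$, we then get
\begin{equation}\label{eq:sync}
\begin{aligned}
\sum_{l=1}^3\|M_lE-EN_l\|_F^2
&\le\sum_{l=1}^3\Big(\langle I\otimes N_l\rangle-\langle M_l\otimes I\rangle
+2\langle M_l\otimes(I-N_l)\rangle\Big)\\
&\le(1+35\sqrt\delta)-(1-28\delta)+36\delta\le99\sqrt\delta .
\end{aligned}
\end{equation}

Now put $N_v=N^v_1$ for each variable $v$. Choose one occurrence of $v$, say at position $l$
of a triple $c$, and put $M_v=M^c_l$. By \eqref{eq:sync}, $\|M_vE-EN_v\|_F\le10\delta^{1/4}$,
and choosing another occurrence changes $M_vE$ by at most $20\delta^{1/4}$. With
\eqref{eq:threebounds}, this gives $\langle M_{v_l}\otimes N_{v_{l'}}\rangle\le21\delta^{1/4}$
for every triple and $l\ne l'$. Together with \eqref{eq:sumone} and $\zeta=35\delta^{1/4}$,
these are the conditions \eqref{eq:approx}. By Lemma~\ref{le:triples}(ii), the machine halts.

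\smallskip
\emph{Proof of (ii).} Take the projections $F_v$ of Lemma~\ref{le:triples}(i). Let
$W=\R^d\otimes\R^4$, and define isometries from $\R^d$ to $W$ by
\[
V_0\xi=\xi\otimes e_0,\qquad
V_c\xi=\sum_{l=1}^3F_{v_l}\xi\otimes e_l,\qquad
V_v\xi=F_v\xi\otimes e_1+(I-F_v)\xi\otimes e_2 .
\]
Lemma~\ref{le:move} provides projections $R_1,R_2,R_3$ on a space containing $W$. On that
space, let $P_1$ and $P_2$ project onto $\R^d\otimes e_1$ and $\R^d\otimes e_2$, and put
\[
P_3=I-P_1-P_2,\qquad P_{3+i}=I-R_i\quad(i\in[3]),\qquad Q_j=P_j\quad(j\in[6]).
\]
Then $I\preceq\sum_iP_i\preceq4I$. By Remark~\ref{re:realize}, these projections occur in an
equation of the kind stated in (ii). We take the initial error $E_0=V_0V_0^T/\sqrt d$, which
has norm $1$.

Fix a test, and let $v=v_l$. By Lemma~\ref{le:sweep}(ii), Lemma~\ref{le:move} and the choice
of $r$, the operator $\cD_{c,l}$ is within $3\delta'$ of
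$\mathcal U=(V_cV_0^T)\otimes(V_vV_0^T)$. The matrix $\Phi=\mathcal UE_0=V_cV_v^T/\sqrt d$
satisfies $\mathcal U^T\Phi=E_0$. For $i\in[3]$,
\[
P_i\Phi Q_1=\tfrac1{\sqrt d}F_{v_i}F_{v_l}\otimes e_ie_1^T,\qquad
P_i\Phi Q_2=\tfrac1{\sqrt d}F_{v_i}(I-F_{v_l})\otimes e_ie_2^T,\qquad
P_i\Phi Q_3=0 .
\]
These matrices vanish for every forbidden pair. If $i\ge4$ or $j\ge4$, then
$\|P_i\Phi Q_j\|_F\le\delta'$ by Lemma~\ref{le:move}. Hence
$\|\cT_{ij}^2\Phi-\Phi\|_F\le4\delta'$ for every forbidden pair, and each test moves $E_0$ by
at most $10\delta'$. The operator \eqref{eq:word} is a product of $2th$ tests, all of them
contractions. It therefore moves $E_0$ by at most $20th\delta'=\varepsilon$, which proves (ii).

Finally, for small $\varepsilon$, an approximation of $\rho(w)$ with a fixed error below $1/2$
would separate (i) from (ii) and decide the halting problem.
\end{proof}

\begin{remark}
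The operator \eqref{eq:word} is symmetric, so its norm equals its spectral radius. Thus
Theorem~\ref{th:main} also holds for the worst-case asymptotic factor per cycle when $w$ is
repeated periodically.
\end{remark}

Sharp rates are usually found by searching for bad examples and by proving upper bounds.
The next corollary shows that each of these must fail.

\begin{corollary}\label{co:proofs}
Fix a rational $\varepsilon\in(0,1/2)$.
\begin{enumerate}
\item[(i)] For every computable function $f$ there is a sequence $w$, of some length $K$,
such that $\rho(w)\ge1-\varepsilon$, although the error ratio is at most $\varepsilon$ for all
admissible equations with $m,n,p,q\le f(K)$.
\item[(ii)] For every proof system whose proofs can be checked by an algorithm and which
proves only true upper bounds on $\rho$, there is a sequence $w$ with $\rho(w)\le\varepsilon$ for
which the system cannot prove $\rho(w)<1-\varepsilon$.
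\end{enumerate}
\end{corollary}
\begin{proof}
If (i) failed, a machine would halt exactly when its sequence has an error ratio above
$\varepsilon$ in dimensions at most $f(K)$. This is decidable by Remark~\ref{re:tarski}. If (ii)
failed, a search through all proofs would list exactly the machines that do not halt. Both
conclusions contradict the undecidability of halting.
\end{proof}

\section{The algorithms with random indices}\label{sec:random}
\subsection{Independent sampling}
For admissible equations, the norm-based sampling rule of \cite{NZ} draws all indices
independently and uniformly. Their bounds give
\begin{equation}\label{eq:NZ}
\mathbb E\|E_k\|_F^2\le(1-\nu/36)^k\|E_0\|_F^2,
\end{equation}
with equality for $A=B=I_6$. Here the equation is fixed before the indices are drawn. One
can also ask when the indices drawn so far guarantee a tolerance for every admissible
equation at once. If $w_k$ denotes the first $k$ pairs, this happens at time
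\[
\tau_\theta=\min\{k:\rho(w_k)\le\theta\}.
\]

\begin{theorem}\label{th:indep}
\leavevmode
\begin{enumerate}
\item[(i)] For uniform independent sampling and every rational $\theta\in(0,1)$, the
expectation $\mathbb E\tau_\theta$ is a finite, uncomputable real number.
\item[(ii)] Suppose that $i_1,j_1,\dots,i_K,j_K$ are drawn independently, with given positive
rational probabilities that may depend on the step. No algorithm computes the supremum of
$\mathbb E\|E_K\|_F^2/\|E_0\|_F^2$ over admissible equations and initial errors to within a
fixed absolute error smaller than $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\rho\le1$ and $\rho(ww')\le\rho(w)\rho(w')$. Since $\sum_{i,j}P_i\otimes Q_j\succeq I$,
Lemma~\ref{le:product} shows that a sequence listing all $36$ pairs has $\rho<1$. Some power
of it has $\rho\le\theta$. The time until this fixed pattern has occurred bounds $\tau_\theta$
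and has finite mean. Since $\rho(w_k)$ is nonincreasing,
\[
\mathbb E\tau_\theta=\sum_{k\ge0}\mathbb P\big(\rho(w_k)>\theta\big)
=\sum_{w:\ \rho(w)>\theta}36^{-|w|},
\]
where $|w|$ is the length of $w$. We now argue as for Chaitin's halting probability
\cite{Ch}. Suppose that the sum is computable, and let $w^*$ be given. List the terms, using
Remark~\ref{re:tarski}, until the remainder is certified to be smaller than $36^{-|w^*|}$.
Then $\rho(w^*)>\theta$ exactly when $w^*$ has been listed. This contradicts
Theorem~\ref{th:main} with $\varepsilon<\min\{\theta,1-\theta\}$, and proves (i).

For (ii), take $w$ from Theorem~\ref{th:main}. Draw each of its $2K$ indices with probability
$1-\varepsilon/(2K)$, and share the remaining probability equally among the other five values.
Then $w$ occurs with probability at least $1-\varepsilon$. The supremum is at least
$(1-\varepsilon)^3$ if the machine halts, and at most $\varepsilon+\varepsilon^2$ otherwise.
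\end{proof}

\subsection{Correlated sampling and the largest stepsize}
We next keep the distribution fixed in time, but allow the two indices to be correlated. The
number $s$ of blocks on each side is now part of the input. We say that $A$ is
\emph{$\mu$-tight} if each block consists of $\mu p$ orthonormal rows and $A^TA=\mu sI$. We
consider equations in which $A$ and $B^T$ are $\mu$-tight, so that both condition numbers are
$1$. Here $P_i=A_i^TA_i$ and $Q_j=B_jB_j^T$ are projections.

Let $\pi$ be a positive rational distribution on $[s]\times[s]$ with uniform marginals, and
put $\cM_\pi=\sum_{i,j}\pi_{ij}P_i\otimes Q_j$. Taking extrema over all such equations, define
\[
\gamma_\mu(\pi)=\inf\lambda_{\min}(\cM_\pi),\qquad
\alpha_\mu(\pi)=2/\sup\lambda_{\max}(\cM_\pi).
\]
A GRBK step drawn from $\pi$ satisfies
$\mathbb E\|E_1\|_F^2=\|E_0\|_F^2-\langle E_0,\cM_\pi E_0\rangle_F$. Hence $\gamma_\mu(\pi)$ is
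the largest $\gamma$ for which $\mathbb E\|E_k\|_F^2\le(1-\gamma)^k\|E_0\|_F^2$ always holds.
The averaged iteration
\[
X_{k+1}=X_k+\alpha\sum_{i,j}\pi_{ij}A_i^T(C_{ij}-A_iX_kB_j)B_j^T
\]
converges for all these equations if $0<\alpha<\alpha_\mu(\pi)$, and diverges for some if
$\alpha>\alpha_\mu(\pi)$. For uniform $\pi$, we have $\gamma_\mu=\mu^2$ and $\alpha_\mu=2/\mu^2$.

Part (i) below is Tsirelson's argument \cite{Ts}. The use of two-outcome measurements to
encode general ones in part (ii) is related to \cite{DP}.

\begin{theorem}\label{th:corr}
\leavevmode
\begin{enumerate}
\item[(i)] For $\mu=1/2$, we have $\gamma_\mu(\pi)=(1-\chi)/4$ and
$\alpha_\mu(\pi)=8/(1+\chi)$. Here $\chi$ is the maximum of
$\sum_{i,j}\pi_{ij}\langle x_i,y_j\rangle$ over unit vectors with $\sum_ix_i=\sum_jy_j=0$, which
is the value of a semidefinite program.
\item[(ii)] For $\mu=1/3$, no algorithm takes $\pi$ and an accuracy and returns
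$\gamma_\mu(\pi)$ to that accuracy. The same holds for $\alpha_\mu(\pi)$. For every fixed
$\varepsilon>0$, both statements remain true under the restriction $|s^2\pi_{ij}-1|\le\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\hat P_i=P_i-\mu I$ and $\hat Q_j=Q_j-\mu I$. Both families have sum zero, so
\begin{equation}\label{eq:center}
\cM_\pi=\mu^2I+\sum_{i,j}\pi_{ij}\hat P_i\otimes\hat Q_j .
\end{equation}

For (i), if $\|E\|_F=1$, then $x_i=2\hat P_iE$ and $y_j=2E\hat Q_j$ are feasible vectors, and
\[
\langle\cM_\pi\rangle=\tfrac14+\tfrac14\sum_{i,j}\pi_{ij}\langle x_i,y_j\rangle .
\]
Conversely, let feasible vectors be given. Choose at least two pairwise anticommuting real
symmetric matrices $\Gamma_h$ of some order $d$, with $\Gamma_h^2=I$ and one for each
coordinate. Put $2\hat P_i=\sum_hx_{ih}\Gamma_h$, $2\hat Q_j=\sum_hy_{jh}\Gamma_h$ and
$E=I/\sqrt d$. These are $1/2$-tight families for which the same formula holds. The symmetry
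$y_j\mapsto-y_j$ gives both extreme values.

For (ii), take $\cV,\cC,\zeta$ from Lemma~\ref{le:triples} and put $s=3(|\cV|+1)$. Label a
third of the blocks by $\cV\cup\{0\}$. For $c=(v_1,v_2,v_3)$, put $Y_c=\sum_lP_{v_l}-I$ and
$Z_c=\sum_lQ_{v_l}-I$. With $\Delta_v=P_v\otimes I-I\otimes Q_v$, define
\[
\cB=\sum_{c\in\cC}\Big(2\,Y_c\otimes Z_c+4\sum_l\Delta_{v_l}^2
+\sum_{l\ne l'}P_{v_l}\otimes Q_{v_{l'}}\Big).
\]
We have
\[
2\,Y_c\otimes Z_c=Y_c^2\otimes I+I\otimes Z_c^2-\Big(\sum_l\Delta_{v_l}\Big)^2
\succeq I\otimes Z_c^2-3\sum_l\Delta_{v_l}^2 .
\]
Hence $\langle\cB\rangle\le\zeta^2$ implies \eqref{eq:approx} with $M_v=P_v$ and $N_v=Q_v$. If the
machine does not halt, it follows that $\cB\succeq\zeta^2I$.

Since $\Delta_v^2=P_v\otimes I+I\otimes Q_v-2P_v\otimes Q_v$, the operator $\cB$ is an explicit
rational combination of products $M\otimes N$ with $M\in\{I,\hat P_v\}$ and
$N\in\{I,\hat Q_{v'}\}$. Let $b$ be the sum of the absolute values of the coefficients.
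Obtain $\tilde\cB$ by replacing each left factor $I$ by
$\frac32\hat P_0=I-\frac32(I-P_0)$, and each right factor $I$ by $\frac32\hat Q_0$. With
$\Lambda=14b^2/\zeta^2$, put
\[
\cG=\tilde\cB-\Lambda\,\hat P_0\otimes\hat Q_0=\sum_{i,j}\Theta_{ij}\hat P_i\otimes\hat Q_j .
\]
The rational matrix $\Theta$ is computable from the machine.

Let $\|E\|_F=1$ and $\xi=\|E-P_0EQ_0\|_F$. All the factors above have norm at most $1$, so
$|\langle\tilde\cB-\cB\rangle|\le3b\xi$. The operator $\hat P_0\otimes\hat Q_0$ equals $4/9$ on
$\ran(P_0\otimes Q_0)$ and is at most $1/9$ on the orthogonal complement. For a machine that
does not halt, we conclude that
\[
\langle\cG\rangle+\tfrac49\Lambda\ge\zeta^2-3b\xi+\tfrac13\Lambda\xi^2
\ge\zeta^2-\tfrac{27b^2}{4\Lambda}\ge\tfrac12\zeta^2 .
\]
For a machine that halts, take $P_v=Q_v=F_v$, $P_0=Q_0=I$ and $E=I/\sqrt d$. Then
$\langle\cG\rangle+\frac49\Lambda=0$. Supplement each of these $|\cV|+1$ projections $P$ by $I-P$
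and $0$. The sum of all of them is $\frac s3I$, and Remark~\ref{re:realize} gives a $1/3$-tight
equation. Thus approximating $\inf\lambda_{\min}(\cG)$ to within $\zeta^2/5$ decides halting.

Finally, let $\Xi=I-\mathbf 1\mathbf 1^T/s$, where $\mathbf 1$ is the vector of ones. For a
sufficiently small rational $\sigma>0$, the matrices
$\pi^\pm=s^{-2}\mathbf 1\mathbf 1^T\pm\sigma\,\Xi\Theta\Xi$ are positive distributions with uniform
marginals that satisfy the stated restriction. By \eqref{eq:center},
$\cM_{\pi^\pm}=\frac19I\pm\sigma\cG$. An algorithm for either $\gamma_{1/3}(\pi^+)$ or
$\alpha_{1/3}(\pi^-)$ would therefore approximate $\inf\lambda_{\min}(\cG)$ to any accuracy.
\end{proof}

\section{Conclusions}\label{sec:con}
The worst-case error of the block Kaczmarz method is given by a semidefinite program for
$Ax=b$, but estimating it for $AXB=C$ is as hard as the halting problem. This holds for both
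GRBK and GRABK, with six blocks on each side and well-conditioned data. Simple sharp bounds
such as \eqref{eq:NZ} depend on drawing the two indices independently from distributions that
do not change in time. If either assumption is dropped, the sharp bound cannot in general be
computed.

These results concern bounds that are uniform in the dimension. They do not obstruct the
analysis of one given equation, and the sequences that we construct are extremely long. We
have not determined the smallest number of blocks for which Theorem~\ref{th:main} holds. We
also do not know whether $\gamma_{1/3}(\pi)$ can be approximated within a constant factor.

\end{document}
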